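\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\draco}{\textsc{Draco}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{A Short Proof for \draco{}:\\ Byzantine-resilient Gradient Aggregation via Locator Weights}
\author{Claude}
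\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter server can recover an exact sum of gradients from $P$ compute nodes, $s$ of them adversarial, provided that every gradient is computed $2s+1$ times. Chen, Wang, Charles and Papailiopoulos proved that this redundancy is necessary, and that their cyclic code attains it with linear-time encoding and decoding. We give a short, self-contained proof of their theorem. The linear-time argument has so far had two stages: identify the adversaries, then find weights with which to combine the remaining messages. We observe that the values of an error-locator polynomial are already such weights. The server can therefore solve one $s\times s$ linear system and return a weighted sum, without identifying anyone. The proof needs only Lagrange's formula and one test polynomial. Decoding takes linear time once the model dimension is $\Omega(s^2)$, in place of $\Omega(P^2)$. One further paragraph proves the theorem for the original decoder as well.
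\end{abstract}

\section{Introduction}

In synchronous distributed training, a parameter server (PS) repeatedly adds up gradients that it receives from $P$ compute nodes. One dishonest node can move this sum anywhere \cite{BEGS17}. The \draco{} framework of Chen, Wang, Charles and Papailiopoulos \cite{CWCP18} prevents this by having several nodes compute each gradient. Its main result, Theorem 5 of \cite{CWCP18}, concerns a cyclic code that is defined whenever $P\geq 2s+1$. This code recovers the exact sum with probability 1 against any $s$ adversaries, has the least possible redundancy ratio $2s+1$, and runs in linear time when the model dimension $d$ is large compared with $P$.

The difficulty lies in the running time. That the messages \emph{determine} the sum is a short minimum-distance argument. To \emph{compute} the sum in $O(dP)$ operations, Chen et al.\ project the messages to scalars, solve for a linear recurrence, extend it, invert a Fourier transform, read off the adversaries, and solve a second linear system on the honest nodes. Their analysis takes five lemmas and two inductions.

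In this paper, we show that one can stop after the first linear system. Give node $j$ a nonzero label $x_j$. Up to a fixed rescaling, the honest messages $\vz_j$ of the cyclic code satisfy
\[
\sum_{j} p(x_j)\,\vz_j \;=\; p(0)\cdot(\text{sum of the gradients})
\qquad\text{for every polynomial $p$ of degree at most $2s$.}
\]
So all the PS needs is a polynomial $p$ of degree at most $s$ that equals $1$ at the origin and $0$ at the labels of the adversaries. The same identity finds one. For the polynomials $xp,\ldots,x^sp$ the honest contributions cancel, and what remains of these $s$ weighted sums is zero exactly when $p$ vanishes at the adversaries. These conditions are linear in the coefficients of $p$, and any solution will do. Figure~\ref{fig:toy} gives an example.

\begin{figure}[t]
\[
\begin{aligned}
z_1&=2g_1+\tfrac83 g_2+3g_3, &\qquad z_2&=-2g_2-3g_3+6g_4,\\
z_3&=g_3-8g_4-2g_1, & z_4&=3g_4+g_1+\tfrac13 g_2.
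\end{aligned}
\]
\vspace{-0.4cm}
\caption{Locator weights for $P=4$, $s=1$, scalar gradients and labels $x_j=j$. The honest messages satisfy $\sum_j jz_j=\sum_j j^2z_j=0$. If node 2 adds $n\neq0$ to its message, these two sums become $\mu_1=2n$ and $\mu_2=4n$. The PS solves $\mu_1+p_1\mu_2=0$ and gets $p(x)=1-x/2$. The values of $p$ at the labels are $\frac12,0,-\frac12,-1$, and $\frac12z_1-\frac12z_3-z_4=g_1+g_2+g_3+g_4$.}
\label{fig:toy}
\end{figure}

We keep the allocation and the encoder of \cite{CWCP18}, and prove the theorem both for this shorter decoder and for the original one. For completeness we also prove the other two theorems of that paper, the lower bound and the guarantee for the repetition code. Those two arguments are the original ones in condensed form.

\paragraph{Related Work}
Gradient coding was introduced by Tandon et al.\ \cite{TLDK17} as a remedy for stragglers, and constructions from cyclic MDS and Reed--Solomon codes followed \cite{RTTD18,HASH18}. Jahani-Nezhad and Maddah-Ali \cite{JM21} handle adversaries under arbitrary allocations by a reduction to Reed--Solomon decoding. Jain et al.\ \cite{JMHYB24} extend the encoder of \draco{} to all regular allocations. \textsc{Solon} \cite{CCWDD21} adds compression for block allocations. It identifies the adversaries with a random projection and a system of Welch--Berlekamp type \cite{WB86}, and then inverts a Vandermonde matrix.

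The closest work is that of W\"ullner, Hofmeister and Massny \cite{WHM27}. They define a gradient code by prescribing its parity checks together with one reconstruction vector, and they recover the encoder of \draco{} in this way. Our Lemma~\ref{lem:encoder} is their description, written with polynomials and solved by Lagrange's formula. They then appeal to nearest-codeword decoding, for which they give no running time.

The tools we use for decoding are classical. The linear system \eqref{eq:key} is that of Peterson, Gorenstein and Zierler \cite{Pet60,GZ61}, and goes back to Prony. That all of its solutions vanish on the errors is the basic step in decoding with the error-correcting pairs of Pellikaan and K\"otter \cite{Pel92,Kot92}. The random projection is taken from \cite{CWCP18}. In coding terms, our weighted sum computes a single unknown syndrome, an operation familiar from transform decoding \cite{Bla79} and from \cite{FR93}. What we add is the observation that this one operation already yields the gradient sum, in all $d$ coordinates at once. We have not found it in earlier work on gradient coding.

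\section{Preliminaries}

\paragraph{Notation}
Bold letters denote vectors and matrices, $\one_P$ is the all-ones column vector of length $P$, and $\dagger$ is the conjugate transpose. We write $\bW_{\cdot,U}$ for the columns of $\bW$ indexed by $U$. Polynomials have complex coefficients, and $p_u$ is the coefficient of $x^u$ in $p$.

\paragraph{Distributed Training}
We use the model of \cite{CWCP18}. The gradients are the columns of $\bG=[\vg_1,\ldots,\vg_P]\in\mathbb{R}^{d\times P}$, and the PS wants $\vg\triangleq\bG\one_P$. A scheme is a triple $(\bA,E,D)$. The allocation matrix $\bA\in\{0,1\}^{P\times P}$ gives $\vg_k$ to the nodes in $S_k\triangleq\{j:\bA_{j,k}=1\}$. Node $j$ applies an encoder $E_j$ to the gradients it holds and obtains a message $\vz_j\in\mathbb{C}^d$. We put $\bZ\triangleq[\vz_1,\ldots,\vz_P]$. The PS applies the decoder $D$ to what it receives. The \emph{redundancy ratio} is $r\triangleq\frac1P\sum_k|S_k|$.

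As in \cite{CWCP18}, arithmetic is exact. An arithmetic operation, a zero test and a Gaussian sample each cost one step, and the constants of the code are computed in advance. \emph{Linear time} means $O(rd)$ steps at each node and $O(dP)$ steps at the PS.

\paragraph{Adversarial Compute Node Model}
The PS receives $\bR=\bZ+\bN$, where $\bN=[\vn_1,\ldots,\vn_P]$ and the set $V\triangleq\{j:\vn_j\neq\zero\}$ has at most $s$ elements. The adversaries may choose $\bN$ jointly, knowing $\bG$ and the scheme. The PS draws its random numbers after the messages arrive.

\begin{definition}
A scheme tolerates $s$ adversaries if $D(\bZ+\bN)=\vg$ for every $\bG$ and every such $\bN$. It does so with probability 1 if, for each $\bG$ and $\bN$, this equality holds almost surely.
\end{definition}

\section{Locator Weights: Exact Aggregation via One Linear System}

This section states the results, and Appendix~\ref{app:proofs} proves them. The three theorems carry the same numbers as in \cite{CWCP18}.

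\paragraph{Redundancy Bound}
We state the bound for randomized decoders, so that it applies to the cyclic code.

\begin{theorem}\label{thm:lower}
Every scheme that tolerates $s$ adversaries with probability 1 has $r\geq 2s+1$.
\end{theorem}

\paragraph{Fractional Repetition Code}
When $2s+1$ divides $P$, split both the nodes and the gradients into groups of size $2s+1$. Every node of the $\ell$th group sends the sum of the $\ell$th group of gradients. The PS adds up the majority messages of the groups.

\begin{theorem}\label{thm:rep}
If $2s+1$ divides $P$, this scheme tolerates $s$ adversaries, has $r=2s+1$, and runs in linear time.
\end{theorem}

\paragraph{Cyclic Code}
Now let $P\geq 2s+1$ be arbitrary. The allocation $\bA^{Cyc}$ gives each node a window of $2s+1$ cyclically consecutive gradients, in such a way that each gradient goes to $2s+1$ nodes. Only these two counts will matter. Give node $j$ the label $x_j$ and the scale $v_j$, where
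\[
x_j\triangleq e^{-2\pi \mathrm{i}(j-1)/P},\qquad v_j\triangleq x_j^{P-2s-1}/\sqrt{P},
\]
and attach to each polynomial $p$ the \emph{weight vector}
\[
\vb(p)\triangleq[v_1p(x_1),\ldots,v_Pp(x_P)]^T .
\]
The encoder $E^{Cyc}$ produces $\bZ=\bG\bW$, where
\begin{equation}\label{eq:W}
\bW_{k,j}\triangleq\frac{1}{v_j}\prod_{\ell\in S_k\setminus\{j\}}\frac{x_\ell}{x_\ell-x_j}\quad\text{for } j\in S_k,
\qquad \bW_{k,j}\triangleq0\quad\text{for } j\notin S_k .
\end{equation}
Thus each node uses only the gradients it holds.

\begin{lemma}\label{lem:encoder}
We have $\bW\vb(p)=p(0)\one_P$ whenever $\deg p\leq 2s$. Moreover, $\bW$ is the encoding matrix of \cite{CWCP18}.
\end{lemma}

Since $\bR=\bG\bW+\bN$, the lemma gives the identity on which everything rests:
\begin{equation}\label{eq:main}
\bR\,\vb(p)\;=\;p(0)\,\vg+\sum_{j\in V}v_j\,p(x_j)\,\vn_j\qquad(\deg p\leq 2s).
\end{equation}
Call $p$ a \emph{locator} if $\deg p\leq s$ and $p(x_j)=0$ for all $j\in V$. It may have other roots, even at the labels of honest nodes. By \eqref{eq:main}, every locator with $p(0)=1$ satisfies $\bR\vb(p)=\vg$.

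To find one, the PS draws a row vector $\vf\sim\mathcal{N}(\one_d^T,\mathbf{I}_d)$, computes $\mu_t\triangleq(\vf\bR)\,\vb(x^t)$ for $t=1,\ldots,2s$, and forms the equations
\begin{equation}\label{eq:key}
\sum_{u=0}^{s}p_u\,\mu_{t+u}=0,\qquad t=1,\ldots,s .
\end{equation}

\begin{lemma}\label{lem:locator}
With probability 1, $\vf\vn_j\neq0$ for all $j\in V$. In that event, the polynomials of degree at most $s$ that satisfy \eqref{eq:key} are exactly the locators.
\end{lemma}

\begin{algorithm}[ht]
\caption{Decoder Function $D^{Loc}$.}\label{alg:loc}
\begin{algorithmic}[1]
\STATE Draw $\vf$, and compute $\vf\bR$ and $\mu_1,\ldots,\mu_{2s}$.
\STATE Find any solution $p$ of \eqref{eq:key} with $p_0=1$.
\STATE Return $\bR\,\vb(p)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:loc} is the whole decoder. The original decoder $D^{Cyc}$ shares its first line, with $\mu_t$ written as $h_{P-2s-1+t}$ (indices modulo $P$). It then proceeds as follows.
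\begin{enumerate}
\item[(i)] Find any solution of \eqref{eq:key} with $p_s=1$. In \cite{CWCP18} the unknowns are $\beta_u=-p_u$.
\item[(ii)] Define $\mu_{2s+1},\ldots,\mu_P$ by the recurrence $\mu_{t+s}=-\sum_{u<s}p_u\mu_{t+u}$.
\item[(iii)] By an inverse Fourier transform, find the unique row vector $\mathbf{y}$ with $\mathbf{y}\,\vb(x^t)=\mu_t$ for $t=1,\ldots,P$.
\item[(iv)] Put $U=\{j:y_j=0\}$, solve $\bW_{\cdot,U}\,\mathbf{c}=\one_P$, and return $\bR_{\cdot,U}\,\mathbf{c}$.
\end{enumerate}

\begin{theorem}\label{thm:cyc}
Let $P\geq2s+1$. With either decoder, the cyclic code tolerates $s$ adversaries with probability 1. It has the optimal redundancy ratio $2s+1$, and each node encodes in $O((2s+1)d)$ steps. Furthermore:
\begin{enumerate}
\item[(a)] $D^{Loc}$ takes $O(dP+sP+s^3)$ steps, which is $O(dP)$ when $d=\Omega(s^2)$;
\item[(b)] $D^{Cyc}$ takes $O(dP+P^3)$ steps, which is $O(dP)$ when $d=\Omega(P^2)$.
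\end{enumerate}
\end{theorem}

The statement for $D^{Cyc}$ is Theorem 5 of \cite{CWCP18}, whose proof specifies the hypothesis $d\gg P$ as $d=\Omega(P^2)$.

\begin{remark}
Roots of unity are needed only to match \cite{CWCP18}. The analysis of $D^{Loc}$ holds for any distinct nonzero labels, any nonzero scales, and any allocation with $|S_k|=2s+1$ for all $k$. Taking $x_j=j$ and $v_j=1$ gives a real code, as in Figure~\ref{fig:toy}.
\end{remark}

\begin{remark}\label{rem:det}
Randomness is needed only for speed. If \eqref{eq:key} is replaced by the vector equations $\bR\vb(x^tp)=\zero$ for $t=1,\ldots,s$, the proof of Lemma~\ref{lem:locator} applies with $\vn_j$ in place of $\vf\vn_j$. This gives a deterministic decoder that takes $O(dP(s+1)+ds^3)$ steps.
\end{remark}

\section{Comparison with Earlier Proofs}

The arguments of \cite{JM21,WHM27} are short because they stop once the problem is reduced to decoding a linear code. They do not claim the $O(dP)$ bound. To obtain it from them, one adds the random projection, a scalar decoder with its proof of correctness, and a way to carry the result back to all $d$ coordinates. Table~\ref{tab:steps} lists the steps that must be justified with the two simplest scalar decoders we know, next to those of \cite{CWCP18} and of Algorithm~\ref{alg:loc}.

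\begin{table}[ht]
\centering\small
\caption{Steps to be justified after the encoding and the random projection, which all four routes share.}
\label{tab:steps}
\vspace{0.2cm}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite{CWCP18} & Welch--Berlekamp & Error-corr.\ pairs & Algorithm~\ref{alg:loc}\\
\hline\hline
Solve a linear system & $s$ unknowns & $P$ unknowns & $s$ unknowns & $s$ unknowns\\
\hline
Rebuild a scalar word & recurrence, IDFT & division & none & none\\
\hline
Select honest nodes & zero tests & comparisons & root search & none\\
\hline
Find weights for them & second system & interpolation & erasure decoding & none\\
\hline
\end{tabular}
\end{table}

The last three rows disappear because \eqref{eq:main} holds for every polynomial of degree at most $2s$. Polynomials with $p(0)=0$ give parity checks, those with $p(0)=1$ give aggregation weights, and multiplying a locator by $x^t$ turns the second kind into the first. In particular, we never need the number of adversaries, the rank of \eqref{eq:key}, or any uniqueness property of its solutions.

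\section{Conclusion and Open Problems}

The optimality of the cyclic code follows from one interpolation identity, applied once to find a locator and once to aggregate with it. We leave two questions open. First, Remark~\ref{rem:det} gives up linear time in order to remove the randomness, and we do not know whether this code has a deterministic $O(dP)$ decoder for all $s$. Second, our analysis assumes exact arithmetic, and we have run no experiments. Since $D^{Loc}$ never classifies a node as honest or adversarial, it would be interesting to know how it behaves under rounding, and which labels behave best.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}
If $r<2s+1$, then $|S_k|\leq 2s$ for some $k$. Let $\bZ$ be the messages when all gradients are zero, and $\bZ'$ the messages when $\vg_k$ alone is changed to $\one_d$. These matrices differ only in columns indexed by $S_k$. Starting from $\bZ$, replace $\min(s,|S_k|)$ of those columns by the corresponding columns of $\bZ'$. The resulting matrix $\bR$ differs from each of $\bZ$ and $\bZ'$ in at most $s$ columns. So $D(\bR)$ is almost surely equal to both $\zero$ and $\one_d$, which is impossible. \qed

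\subsection{Proof of Theorem \ref{thm:rep}}
Each node adds $2s+1$ vectors, and the correct message has a strict majority in every group. To find it, scan the group while keeping a pile of identical messages \cite{BM91}. A new message joins the pile if the pile is empty or matches it. Otherwise it is discarded together with one message from the pile. Discarding two unequal messages preserves a strict majority, so the final pile is nonempty and consists of the correct message. Each message costs $O(d)$ steps, for a total of $O(dP)$. \qed

\subsection{Proof of Lemma \ref{lem:encoder}}
Let $\deg p\leq 2s$. Lagrange's formula on the $2s+1$ labels of $S_k$, evaluated at the origin, reads
\[
p(0)=\sum_{j\in S_k}p(x_j)\prod_{\ell\in S_k\setminus\{j\}}\frac{0-x_\ell}{x_j-x_\ell}=\sum_{j=1}^P\bW_{k,j}\,v_j\,p(x_j).
\]
This is the $k$th entry of the identity $\bW\vb(p)=p(0)\one_P$.

It remains to match the definitions. Let $\bC$ be the unitary Fourier matrix, $\bC_{\ell,j}=x_j^{-(\ell-1)}/\sqrt P$. The encoding matrix of \cite{CWCP18} is $\bW'=[\mathbf{Q}\;\;\one_P\;\;\zero_{P\times 2s}]\,\bC$, with $\mathbf{Q}$ chosen so that row $k$ of $\bW'$ vanishes outside $S_k$. The last $2s+1$ columns of $\bC^\dagger$ are $\vb(1),\vb(x),\ldots,\vb(x^{2s})$. Hence $\bW'\vb(p)=p(0)\one_P=\bW\vb(p)$ whenever $\deg p\leq2s$. For $j\in S_k$, take $p=\prod_{\ell\in S_k\setminus\{j\}}(x-x_\ell)$ and compare $k$th entries to get $\bW'_{k,j}=\bW_{k,j}$. \qed

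\subsection{Proof of Lemma \ref{lem:locator}}
For $j\in V$, the real vectors $\vf$ with $\vf\vn_j=0$ form a proper subspace of $\mathbb{R}^d$, which has Gaussian measure zero. This proves the first claim. Fix an $\vf$ outside these finitely many subspaces.

Let $\deg p\leq s$. The left side of \eqref{eq:key} is $\vf\bR\,\vb(x^tp)$. By linearity, \eqref{eq:key} therefore says that $\vf\bR\,\vb(qp)=0$ for every polynomial $q$ with $\deg q\leq s$ and $q(0)=0$. For such $q$, identity \eqref{eq:main} gives
\[
\vf\bR\,\vb(qp)=\sum_{j\in V}v_j\,q(x_j)\,p(x_j)\,\vf\vn_j .
\]
If $p$ is a locator, every term is zero. Conversely, suppose that $p$ satisfies \eqref{eq:key}, and let $j\in V$. Take
\[
q=x\prod_{\ell\in V\setminus\{j\}}(x-x_\ell),
\]
which has degree $|V|\leq s$. Only the $j$th term survives. Its factors $v_j$, $q(x_j)$ and $\vf\vn_j$ are nonzero, so $p(x_j)=0$. \qed

\subsection{Proof of Theorem \ref{thm:cyc}}
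Each node forms a linear combination of $2s+1$ gradients. This takes $O((2s+1)d)$ steps and gives $r=2s+1$, which matches Theorem~\ref{thm:lower}. From now on, assume the probability-1 event of Lemma~\ref{lem:locator}.

\paragraph{The decoder $D^{Loc}$.}
The polynomial $p^*=\prod_{j\in V}(1-x/x_j)$ is a locator with constant term $1$, so the system in line 2 has a solution. Any solution $p$ is a locator with $p(0)=1$, so $\bR\vb(p)=\vg$ by \eqref{eq:main}. The two products with $\bR$ take $O(dP)$ steps. Computing the $\mu_t$ and $\vb(p)$ takes $O((s+1)P)$ steps, and Gaussian elimination takes $O(s^3)$.

\paragraph{The decoder $D^{Cyc}$.}
The locator $x^{s-|V|}\prod_{j\in V}(x-x_j)$ shows that step (i) has a solution. Any solution $p$ is a locator, so $\bN\vb(x^tp)=\zero$ for \emph{every} $t\geq1$. In other words, the sequence $\vf\bN\vb(x^t)$ obeys the recurrence of step (ii). By \eqref{eq:main} it equals $\mu_t$ for $1\leq t\leq2s$, and hence for $1\leq t\leq P$. The vectors $\vb(x),\ldots,\vb(x^P)$ are the columns of $\bC^\dagger$ in a cyclic order. So step (iii) returns $\mathbf{y}=\vf\bN$, and $U$ is the complement of $V$. Since $\vb(p^*)$ vanishes on $V$, its restriction to $U$ solves the system of step (iv), by Lemma~\ref{lem:encoder}. Any solution $\mathbf{c}$ gives $\bR_{\cdot,U}\,\mathbf{c}=\bG\bW_{\cdot,U}\,\mathbf{c}=\vg$. The two products with $\bR$ take $O(dP)$ steps, and everything else takes $O(P^3)$ with Gaussian elimination. \qed

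\end{document}
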